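# THE OPTIMAL RECOVERY THRESHOLD OF ORTHOGONAL MATCHING PURSUIT FOR A GIVEN MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao, Xie, Yang and Wang proved that orthogonal matching pursuit (OMP) recovers the support of every $k$-sparse signal with sufficiently large entries when $\delta_k+\sqrt k\,\theta_{1,k}<1$. This condition is not necessary, and $\delta_k$ is hard to compute. We replace it by a condition which, up to any prescribed error, is necessary and sufficient for the given $m\times n$ matrix. Whenever $\sqrt k\,\theta_{1,k}$ is bounded, the new condition can be evaluated in time $n^{O(\log n)}$, however large $k$ is. It covers the noiseless case and gives the optimal threshold on the entries under $\ell_2$ and $\ell_\infty$ bounded noise. In the noiseless case, the dependence of the running time on $\sqrt k\,\theta_{1,k}$ and on the error is essentially optimal under the exponential time hypothesis. We also improve the explicit thresholds of Liao et al., removing a factor $\sqrt k$ under $\ell_\infty$ bounded noise.

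*Mathematics subject classification:* 94A12, 90C90, 68W25, 68Q17.

*Key words:* Compressed sensing, Orthogonal matching pursuit (OMP), Restricted orthogonality constant (ROC), Exact recovery condition, Approximation scheme.

## 1. Introduction

Compressed sensing seeks to reconstruct a sparse vector from the measurements
$$y=\Phi\beta+\epsilon. \tag{1.1}$$
Here $\Phi=(\phi_1,\dots,\phi_n)\in\mathbb R^{m\times n}$ has columns of unit $\ell_2$ norm, and $\beta$ is $k$-sparse, that is, it has at most $k$ nonzero entries, where $1\le k<n$. The noise is either $\ell_2$ bounded, $\|\epsilon\|_2\le\eta$, or $\ell_\infty$ bounded, $\|\Phi^T\epsilon\|_\infty\le\eta$. We write $\beta_{\min}$ for the least modulus of a nonzero entry of $\beta$. Guarantees for OMP are usually expressed through the following constants.

**Definition 1.1.** *The mutual coherence is $\mu=\max_{i\ne j}|\phi_i^T\phi_j|$. The restricted isometry constant (RIC) $\delta_k$ is the maximum of $|\|\Phi z\|_2^2-1|$ over $k$-sparse unit vectors $z$. The restricted orthogonality constant (ROC) $\theta_{1,k}$ is the maximum of $|\phi_j^T\Phi z|$ over such $z$ and $j\notin\operatorname{supp}(z)$.*

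In the noiseless case, OMP succeeds if $\mu<1/(2k-1)$ (Tropp [20]) or if $\delta_{k+1}<1/\sqrt{k+1}$ (Mo [16]). Under the latter condition and $\ell_2$ bounded noise, Wen et al. [22] showed that $\beta_{\min}>2\eta/(1-\sqrt{k+1}\,\delta_{k+1})$ suffices, and Liu et al. [14] lowered this threshold. The main theorem of Liao, Xie, Yang and Wang [12, Theorem 4.1] gives exact support recovery when
$$\Delta:=1-\delta_k-\sqrt k\,\theta_{1,k}>0\qquad\text{and}\qquad \beta_{\min}>\frac{(1+\sqrt{1+\delta_k})\,\eta}{\Delta}. \tag{1.2}$$
A closely related analysis is due to Yang and de Hoog [23]. All these matrix conditions imply $\sqrt k\,\theta_{1,k}<1$. They are sharp only in the sense that OMP fails for *some* matrix on the boundary. For a given matrix, the noiseless case is governed by Tropp's exact recovery condition.

**Definition 1.2.** *$M_k$ is the least nonnegative number such that $|\phi_j^Tx|\le M_k\max_{i\in S}|\phi_i^Tx|$ whenever $1\le|S|\le k$, $j\notin S$ and $x\in\operatorname{span}\{\phi_i:i\in S\}$. We put $M_0=0$.*

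OMP selects only correct indices for all noiseless $k$-sparse signals, however ties are broken, if and only if $M_k<1$ [20]. In that case Cai and Wang [5] obtained the $\ell_2$ threshold $2\eta/((1-M_k)\lambda_{\min})$, where $\lambda_{\min}$ is the least eigenvalue of the Gram matrix on the support. The best possible thresholds are described as follows.

**Definition 1.3.** *Call $\beta$ admissible if it is $k$-sparse and its nonzero entries have modulus at least $1$.*

- *$R_k$ is the supremum of the $\eta\ge0$ such that every run of OMP with the stopping rule $\|r\|_2\le\eta$ returns $\operatorname{supp}(\beta)$, for all admissible $\beta$ and all $\|\epsilon\|_2\le\eta$.*
- *$R_k^\infty$ is the supremum of the $\eta\ge0$ such that the first $|\operatorname{supp}(\beta)|$ iterations of every run select $\operatorname{supp}(\beta)$, for all admissible $\beta$ and all $\|\Phi^T\epsilon\|_\infty\le\eta$.*

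*The supremum of the empty set is $0$.*

Thus $\beta_{\min}>\eta/R_k$ is the weakest condition of the type (1.2) that is valid for $\Phi$, and each threshold quoted above amounts to a lower bound on $R_k$.

The difficulty is that $\delta_k$, $M_k$ and $R_k$ involve $n^{O(k)}$ supports. The RIC is NP-hard to compute [2, 19] and to approximate [21], although certifiers faster than exhaustive search exist for random matrices [6, 10]. Because of this hardness, [12] also proposes the more restrictive but computable condition $\sqrt k\,\theta_{1,k}+\sqrt{k-1}\,\theta_{1,k-1}<1$.

Our main result (Theorems 4.2 and 4.4) is that a bound on the ROC makes the optimal conditions themselves accessible. *If $\sqrt k\,\theta_{1,k}$ is at most any fixed constant, then $\min\{M_k,1\}$, $R_k$ and $R_k^\infty$ can be computed to any fixed accuracy in time $n^{O(\log n)}$.* No assumption on $\delta_k$ is made.

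In particular, if $\Delta>0$ and $0<\xi<1$, we compute in time $n^{O((\xi\Delta)^{-4}\log n)}$ a number $\hat R$ such that
$$\beta_{\min}>\eta/\hat R \tag{1.3}$$
guarantees exact support recovery, while no threshold below $(1-\xi)\eta/\hat R$ does so *for the same matrix*. Theorem 4.3 shows that the running time must depend on both the ROC and the accuracy.

We also obtain explicit improvements. For fixed $\Delta>0$ and $k\to\infty$, the threshold in (1.2) drops to $(1+o(1))\,\eta\max\{2,1/\Delta\}$. Under $\ell_\infty$ bounded noise, the thresholds in [12, 22] contain a factor of order $\sqrt k$, whereas we prove the sharp threshold $2\eta/\Delta$.

The algorithm guesses a small sample, solves a linear program, and is analysed by random rounding. This strategy comes from Arora, Karger and Karpinski [1]. Its combination with Maurey's sampling argument follows Lipton, Markakis and Mehta [13] and Barman [3]. Our contribution is to reduce all iterations of noisy OMP to coordinatewise constraints on one bounded vector, and to show that the ROC alone controls the resulting errors.

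Section 2 contains the technical lemmas. Section 3 describes OMP and the ways in which it can fail. The main results are proved in Section 4.

## 2. Notations and Preliminaries

For an index set $S$, let $\Phi_S$ and $z_S$ be the corresponding submatrix and subvector, $\mathbf 1_S$ the indicator vector, and $P_S$ the orthogonal projection onto the span of $\Phi_S$. The norm of an empty vector is $0$. Put
$$G=\Phi^T\Phi=I+E,\qquad \theta=\theta_{1,k},\qquad t=\sqrt k\,\theta,\qquad \tau=1+t^2 .$$
We assume $\theta>0$. Otherwise the columns are orthonormal, $M_k=0$ and $R_k=R_k^\infty=1/2$.

As observed in [12], $\theta^2$ is the largest sum of $k$ squared entries in a row of $E$, so it is computable in polynomial time. It follows that $\mu\le\theta$ and
$$\|Ez\|_\infty\le\theta\|z\|_2\quad\text{for all $k$-sparse } z. \tag{2.1}$$
If $\operatorname{supp}(z)\subseteq S$ and $|S|\le k$, then $\|(Gz)_S\|_2\ge(1-\delta_k)\|z\|_2$. Hence
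$$M_k\le \frac{t}{1-\delta_k}\le1-\Delta\quad\text{if }\Delta>0. \tag{2.2}$$
Note also that $\mu=M_1\le M_2\le\cdots\le M_k$.

**Lemma 2.1.** *Let $0\le l\le k$ and $M_l<1$.*

*(i) If $|S|\le l$, then $\|\Phi^TP_Sx\|_\infty\le\|\Phi_S^Tx\|_\infty$ for all $x$. In particular, $\|P_S\phi_j\|_2^2\le\mu$ for $j\notin S$.*

*(ii) If $\operatorname{supp}(z)\subseteq S$ and $|S|\le l+1$, then*
$$\sqrt{1-\mu}\,\|z\|_\infty\le\|\Phi z\|_2,\qquad (1-\mu)\|z\|_\infty\le2\|(Gz)_S\|_\infty .$$

*Proof.* Part (i) follows from Definition 1.2 and $\Phi_S^TP_Sx=\Phi_S^Tx$. For (ii), fix $i\in S$ and put $P=P_{S\setminus\{i\}}$ and $\psi=(I-P)\phi_i$. Then $\|\psi\|_2^2\ge1-\mu$ and
$$z_i\|\psi\|_2^2=\psi^T\Phi z=(Gz)_i-\phi_i^TP\Phi z .$$
Apply the Cauchy–Schwarz inequality to the middle expression and (i) to the last one. $\square$

A *configuration* $X=(U,\Lambda,j,z)$ consists of:

- disjoint sets $U\neq\emptyset$ and $\Lambda$, whose union $S$ has at most $k$ elements;
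- an index $j\notin S$;
- a vector $z$ supported in $S$, with $|z_i|\ge1$ for $i\in U$.

In the analysis of OMP, $\Lambda$ will be the set already selected and $z$ the estimation error. Writing $c=Gz$, define the *gap* and the *defect* of $X$ by
$$g=\|c_U\|_\infty-|c_j|,\qquad d=\|c_\Lambda\|_\infty,$$
and set
$$\gamma=\inf_X\max\{0,\,g+2d\},\qquad \omega=\inf_X\max\{g/2,\,d\}. \tag{2.3}$$
A coordinate vector $z$ with $\Lambda=\emptyset$ has $g\le1$ and $d=0$. So $\gamma\le1$ and $\omega\le1/2$.

**Lemma 2.2.** *If $M_k\ge1$, some configuration has $\Lambda=\emptyset$ and $g\le0$, so that $\gamma=\omega=0$. If $M_k<1$, every configuration satisfies*
$$\max\{g,d\}\ge\tfrac12(1-M_k)(1-\mu)\|z\|_\infty, \tag{2.4}$$
*and $\gamma$ is the infimum of $g$ over the configurations with $d=0$.*

*Proof.* If $M_k\ge1$, take a nonzero $x=\Phi z$ attaining equality in Definition 1.2, let $U=\operatorname{supp}(z)$, and rescale $z$.

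If $M_k<1$, then
$$\max\{g,d\}\ge\|c_S\|_\infty-|c_j|\ge(1-M_k)\|c_S\|_\infty,$$
and (2.4) follows from Lemma 2.1(ii). Replacing $\Phi z$ by $(I-P_\Lambda)\Phi z$ changes $z$ only on $\Lambda$. By Lemma 2.1(i), it changes each entry of $c$ by at most $d$. The new configuration has defect $0$ and gap at most $g+2d$, and this gap is positive by (2.4). $\square$

The vector $z$ in (2.3) is unbounded. The next lemma restricts its range, in a way that depends on $k$ only through $t$ or $M_k$.

**Lemma 2.3.** *Let $0<\xi\le1$, and suppose that one of the following holds:*
$$B\ge\xi^{-1}e^{t^2/\xi^2};\qquad\qquad M_k<1,\quad \mu\le\tfrac12,\quad B\ge\frac4{1-M_k}. \tag{2.5}$$
*For every configuration with $\max\{g,d\}\le1$, there is a configuration with $\|z'\|_\infty\le B$, $g'\le\max\{g,0\}+3\xi$ and $d'\le d$.*

*Proof.* There is nothing to prove if $\zeta:=\|z\|_\infty\le B$. By (2.4), this always holds in the second case of (2.5). So put $H=e^{t^2/\xi^2}$ and assume $\zeta>B\ge H/\xi$.

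Let $z^w$ retain the entries of $z$ of modulus less than $w$, the others being set to zero. Each nonzero entry contributes $1/2$ to the following integral, so
$$\int_0^\infty\|z^w\|_2^2\,\frac{dw}{w^3}\le\frac k2 .$$
If $\theta\|z^w\|_2>\xi w$ held throughout $[\zeta/H,\zeta]$, we would get $t^2/2\ge\xi^2\ln H=t^2$, which is false. Hence $\theta\|z^w\|_2\le\xi w$ for some $w$ in this interval, and $w>1/\xi$.

The vector $z'=(z-z^w)/w$ is nonzero, and its nonzero entries have moduli in $[1,H]$. For $i\in\operatorname{supp}(z')\cup\{j\}$ we have $z_i^w=0$, so (2.1) gives $|(Gz')_i-c_i/w|\le\xi$. Since $\|c_S\|_\infty-|c_j|\le1$, the configuration $(\operatorname{supp}(z'),\emptyset,j,z')$ has $g'\le1/w+2\xi\le3\xi$ and $d'=0$. $\square$

We now introduce the linear programs. Given $B,\xi>0$, put
$$s=\Big\lceil 4t^2B^2\xi^{-2}\lceil\log_2(8n)\rceil\Big\rceil . \tag{2.6}$$
Let $F$ be obtained from $E$ by setting to zero the entries of modulus greater than $\theta^2B/\xi$, and let
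$$\mathcal H=\{(Bk/s)Fv:\ v\in\{-1,0,1\}^n\text{ is $s$-sparse}\}.$$
This set has at most $(2n+1)^s$ elements. For $h\in\mathcal H$ and nonempty compact sets $A_1,\dots,A_n\subseteq[-B,B]$, let $\mathrm{LP}(h,A)$ be the following linear system in $x,p\in\mathbb R^n$:
$$0\le p_i\le1,\qquad p_i=1\ \text{ if }0\notin A_i,\qquad \sum_ip_i\le k,$$
$$p_i\min A_i\le x_i\le p_i\max A_i,\qquad \|Fx-h\|_\infty\le\xi .$$

**Proposition 2.1.** *Suppose $s\le k$.*

*(i) For every $k$-sparse $z$ with $\|z\|_\infty\le B$, there is $h\in\mathcal H$ with $\|Ez-h\|_\infty\le2\xi$ such that $\mathrm{LP}(h,A)$ is feasible whenever $z_i\in A_i$ for all $i$.*

*(ii) If $\mathrm{LP}(h,A)$ is feasible, there is a $k$-sparse $z$ with $z_i\in A_i$ for all $i$ and $\|Ez-h\|_\infty\le3\xi$.*

*Proof.* If $z$ is $k$-sparse and $\|z\|_\infty\le B$, then for every $i$
$$|((E-F)z)_i|\le B\sum_{l\in\operatorname{supp}(z)}\frac{E_{il}^2}{\theta^2B/\xi}\le\xi. \tag{2.7}$$

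Let $q\in\{s/k,1\}$, and let $p\in[0,1]^n$ satisfy $\sum_l p_l\le k$. Let $Y$ have independent entries with $|Y_l|\le B/q$ and $\Pr(Y_l\ne0)\le qp_l$. We claim that, with positive probability,
$$Y\text{ is $qk$-sparse}\quad\text{and}\quad\|F(Y-\mathbb EY)\|_\infty\le\xi. \tag{2.8}$$

Indeed, $\sum_lp_lE_{il}^2\le\theta^2$. So the sum $\sum_lF_{il}(Y_l-\mathbb EY_l)$ has variance at most $\sigma^2:=B^2\theta^2/q$, and its terms are bounded by $2\sigma^2/\xi$. By (2.6), $\sigma^2\le\xi^2/(4\ln(8n))$. Bernstein's inequality shows that the modulus of the sum exceeds $\xi$ with probability at most
$$2\exp\Big(-\frac{3\xi^2}{10\sigma^2}\Big)<\frac1{4n}.$$
Thus the second event in (2.8) has probability greater than $3/4$.

If a sum of independent Bernoulli variables has an integer mean, this mean is a median [9]. The size of $\operatorname{supp}(Y)$ is stochastically dominated by such a sum with mean $qk$. Hence the first event in (2.8) has probability at least $1/2$, and the claim follows.

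For (i), take $q=s/k$ and $p=\mathbf 1_{\operatorname{supp}(z)}$. Let $Y_l=\operatorname{sgn}(z_l)B/q$ with probability $q|z_l|/B$, and $Y_l=0$ otherwise. Then $\mathbb EY=z$. An outcome satisfying (2.8) gives $h=FY\in\mathcal H$ with $\|Fz-h\|_\infty\le\xi$. The pair $(z,p)$ is feasible, and (2.7) gives the stated bound.

For (ii), take $q=1$ and a feasible pair $(x,p)$. With probability $1-p_l$ put $Y_l=0$. Otherwise choose $Y_l\in\{\min A_l,\max A_l\}$ at random, so that $\mathbb EY_l=x_l$. Then $Y_l\in A_l$ almost surely. By (2.7), an outcome satisfying (2.8) is the required $z$. $\square$

## 3. The OMP Algorithm

We use the following form of the algorithm, in which the stopping rule is also tested before the first selection.

**OMP algorithm.**

Step 1. Set $\Lambda=\emptyset$, $\hat\beta=0$ and $r=y$.

Step 2. If the stopping rule holds, return $\Lambda$.

Step 3. Add to $\Lambda$ any index $i$ that maximizes $|\phi_i^Tr|$.

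Step 4. Let $\hat\beta$ be a least squares solution supported in $\Lambda$, set $r=y-\Phi\hat\beta=(I-P_\Lambda)y$, and go to Step 2.

Given a configuration $X$ and a vector $\epsilon$, put $r=\Phi z+\epsilon$. We call $(X,\epsilon)$ a *state* if $\Phi_\Lambda^Tr=0$. A state is *bad* if
$$|\phi_j^Tr|\ge\|\Phi_U^Tr\|_\infty. \tag{3.1}$$
The next lemma shows that every state is reached by OMP when $M_k<1$. The device of steering a greedy algorithm by very large coefficients is familiar from [18].

**Lemma 3.1.** *If $M_k\ge1$, then $R_k=R_k^\infty=0$. If $M_k<1$, then*
$$R_k=\min\Big\{\inf_{\text{bad states}}\|\epsilon\|_2,\ \ \tfrac12\inf_X\|\Phi z\|_2\Big\},\qquad R_k^\infty=\inf_{\text{bad states}}\|\Phi^T\epsilon\|_\infty, \tag{3.2}$$
*and recovery in the sense of Definition 1.3 holds at every smaller noise level. In the formula for $R_k$ one may require $d=0$.*

*Proof.* If $M_k\ge1$, the vector $z$ from Lemma 2.2 is an admissible signal for which the first selection can be wrong without noise.

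Let $M_k<1$. Applying $I-P_\Lambda$ to both $\Phi z$ and $\epsilon$ makes $d=0$, increases neither norm, and preserves $r$ in a state. This proves the last assertion.

Suppose that a run on an admissible $\beta$ has selected $\Lambda\subsetneq S=\operatorname{supp}(\beta)$. Put $U=S\setminus\Lambda$ and $z=\beta-\hat\beta$. Each $j\notin S$ then gives a state whose $r$ is the current residual. If none of these states is bad, the next index lies in $U$. Under $\ell_2$ bounded noise, the run does not stop while $\|\Phi z\|_2>2\eta$, and it does stop once $\Lambda=S$. So recovery holds for all $\eta$ below the right-hand sides of (3.2).

Conversely, take any state and let $\beta=z+a\mathbf 1_\Lambda$. For large $a$, this signal is admissible and has support $S$. If $\Lambda'\subsetneq\Lambda$ has been selected, the residual is $ax+O(1)$ as $a\to\infty$, where $x=(I-P_{\Lambda'})\Phi\mathbf 1_\Lambda$. The vector $x$ lies in the span of $\Phi_\Lambda$ and is nonzero by Lemma 2.1(ii). Since $M_k<1$, for large $a$ the run continues with an index in $\Lambda\setminus\Lambda'$. It therefore reaches $\Lambda$, with residual $r$.

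If the state is bad, the run now either stops too early or can select an index outside $S$. Finally, if $d=0$, then $\epsilon=-\Phi z/2$ gives a state with $\|r\|_2=\|\epsilon\|_2=\|\Phi z\|_2/2$. The run then stops too early for every $\eta\ge\|\Phi z\|_2/2$. $\square$

**Remark 3.1.** In computational statements the input is the Gram matrix $G$, with rational entries, and factors polynomial in the input length are omitted from running times.

Exhaustive search computes $M_k$, $R_k^2$ and $R_k^\infty$ exactly in time $n^{O(k)}$. For $M_k$, solve one linear program for each pair $(S,j)$. In (3.2), take $\epsilon$ in the range of $\Phi$, and fix $U$, $\Lambda$, $j$ and the signs of $z_U$ and $\phi_j^Tr$. What remains is a linear or convex quadratic program with coefficients from $G$, which is solvable in polynomial time [11].

## 4. Recovery of Sparse Signals with OMP

For each type of noise, we first express the optimal threshold through (2.3) and then compute it.

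### 4.1. $\ell_2$ Bounded noise

#### 4.1.1. A sharp condition

The following theorem determines $R_k$ up to $5\sqrt\theta=5\sqrt t\,k^{-1/4}$ for every matrix.

**Theorem 4.1.** *For every $\Phi$ with normalized columns, $\gamma\ge\Delta$ and*
$$\max\Big\{\frac\gamma2,\ \min\Big\{\frac12,\gamma\Big\}-5\sqrt\theta\Big\}\le R_k\le\min\Big\{\frac12,\ \gamma+\frac\mu2\Big\}. \tag{4.1}$$

The idea behind the second lower bound is that $\ell_2$ bounded noise can noticeably lower only a few of the correct correlations. These few can be absorbed into the signal at a cost controlled by (2.1).

*Proof.* If $M_k\ge1$, then $\gamma=R_k=0$, and $\Delta\le0$ by (2.2). So assume $M_k<1$. By Lemmas 2.2 and 3.1, it suffices to start from configurations with $d=0$.

*Part 1. The bound $\gamma\ge\Delta$.* We have $\sqrt{|U|}\,\|c_U\|_\infty\ge\|c_S\|_2\ge(1-\delta_k)\|z\|_2$ and $|c_j|\le\theta\|z\|_2$. If $\Delta>0$, it follows that $g\ge\Delta\|z\|_2/\sqrt{|U|}\ge\Delta$.

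*Part 2. The upper bound.* A coordinate vector in (3.2) gives $R_k\le1/2$. Given $X$, put $\psi=(I-P_S)\phi_j$ and $\epsilon=\pm g\psi/\|\psi\|_2^2$, with the sign chosen so that $|c_j\pm g|=|c_j|+g$. This is a bad state, and $\|\epsilon\|_2\le g/\sqrt{1-\mu}$. Hence $(1-\mu)R_k\le\gamma$, and so $R_k\le\gamma+\mu/2$.

*Part 3. The lower bounds.* A bad state has $g\le2\|\epsilon\|_2$, and every configuration has $\|\Phi z\|_2\ge\|c_U\|_\infty\ge g$. Thus $R_k\ge\gamma/2$.

Lemma 2.1(ii) gives $\|\Phi z\|_2\ge\sqrt{1-\mu}\ge1-\sqrt\theta$. It remains to consider a bad state with $\eta:=\|\epsilon\|_2\le1/2$. Put
$$\nu=\Phi^T\epsilon,\qquad w=\sqrt\theta,\qquad V=\{i\in U:|\nu_i|>w\}.$$
By Gershgorin's theorem, $|V|\theta\le\|\nu_V\|_2^2\le(1+|V|\theta)/4$. Therefore $|V|\theta\le1/3$.

Define $z'$ by $z'_i=z_i$ for $i\notin V$. For $i\in V$, let $z_i'=z_i+\nu_i$ if $|z_i+\nu_i|\ge1$, and $z_i'=0$ otherwise. The vector $u=z'-z$ is supported in $V$ and has $\|u\|_\infty\le3/2$. So
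$$\|Eu\|_\infty\le\tfrac32\theta\sqrt{|V|}\le w .$$
The vector $c'=Gz'=c+u+Eu$ consequently satisfies $\|c'_\Lambda\|_\infty\le w$ and $|c'_j-c_j|\le w$.

Let $U'=U\cap\operatorname{supp}(z')$. For $i\in U'$ we have $|u_i-\nu_i|\le w$, and (3.1) yields
$$|c_i'|\le|c_i+\nu_i|+2w\le|c_j|+\eta+2w\le|c_j'|+\eta+3w .$$
If $U'\ne\emptyset$, the configuration $(U',\Lambda,j,z')$ shows that $\gamma\le\eta+5w$.

If $U'=\emptyset$, then $z'$ is supported in $\Lambda$, and Lemma 2.1(i) gives $\|c'\|_\infty\le w$. Hence $|c_j|\le2w$, while for $i\in U$
$$|c_i|=|c_i'+z_i-(Eu)_i|\ge1-2w .$$
Now (3.1) gives $1-2w-\eta\le2w+\eta$, that is, $\eta\ge1/2-2w$. In both cases $\eta\ge\min\{1/2,\gamma\}-5w$. $\square$

**Corollary 4.1.** *Let $\Delta>0$ and $\|\epsilon\|_2\le\eta$. OMP with the stopping rule $\|r\|_2\le\eta$ recovers the support of every $k$-sparse $\beta$ with*
$$\beta_{\min}>\frac{\eta}{\max\{\Delta/2,\ \min\{1/2,\Delta\}-5k^{-1/4}\}} .$$

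This follows from Theorem 4.1 because $t<1$. The term $\Delta/2$ can also be deduced from [5].

**Remark 4.1.** The bound $\gamma\ge\Delta$ can be very wasteful. Let all off-diagonal entries of $G$ equal $\mu=t/k<1$. Then $M_k=k\mu/(1+(k-1)\mu)<1$, and $c_i=(1-\mu)z_i+\mu\sum_lz_l$.

Consider a configuration with $d=0$ and, by symmetry, $\sum_lz_l\ge0$. Then $z_\Lambda\le0$, so $z_i\ge1$ for some $i\in U$. Hence $\gamma\ge1-\mu$, and $R_k\to1/2$ as $k\to\infty$ for every fixed $t$. For $t\ge1$, the coherence, RIC and ROC conditions of Section 1 all fail, and the bound of Cai and Wang tends only to $1/(2+2t)$.

#### 4.1.2. A computable condition

We now come to the main theorem. Recall that $\tau=1+k\theta_{1,k}^2$.

**Theorem 4.2.** *Given $G$, $k$ and a rational $\xi\in(0,1)$, one can deterministically compute:*

*(a) $\min\{M_k,1\}$ to within $\xi$, in time $n^{O(\tau\xi^{-2}\log n)}$;*

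*(b) $R_k$ to within $\xi$, in time $n^{K\log n}$, where $K=\exp(O(\tau\xi^{-2}))$;*

*(c) if $M_k<1$, a number $\hat R$ with $0<(1-\xi)R_k\le\hat R\le R_k$, in time $n^{O(\tau\xi^{-4}(1-M_k)^{-4}\log n)}$.*

*The implied constants are absolute, and $M_k$ need not be known in advance.*

The correlations are $c_i=z_i+(Ez)_i$. Once $Ez$ is replaced by a guess $h\in\mathcal H$, bounds on the gap and the defect become separate constraints on the entries of $z$. This gives the following lemma.

**Lemma 4.1.** *Let $B$ and $\xi\le1$ be positive rationals satisfying (2.5), and suppose $s\le k$. Then $\gamma$ and $\omega$ can be computed to within $14\xi$ in time $\xi^{-2}n^{O(s)}$.*

*Proof.* Let $a,b\in[0,9]$ be multiples of $\xi$. For $h\in\mathcal H$ and distinct indices $j,l$, define
$$L_i=\{x:\ 1\le|x|\le B,\ |x+h_i|\le|h_j|+a\}.$$
Put $A_j=\{0\}$, $A_l=L_l$, and
$$A_i=\{0\}\cup L_i\cup\{x:\ |x|\le B,\ |x+h_i|\le b\}\qquad(i\ne j,l).$$
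Accept the pair $(a,b)$ if, for some $h,j,l$, the set $L_l$ is nonempty and $\mathrm{LP}(h,A)$ is feasible. All accepted pairs can be listed in the stated time.

Suppose that $(a,b)$ is accepted, and take $z$ from Proposition 2.1(ii). Let $U=\{i:z_i\in L_i\}$, which contains $l$, and $\Lambda=\operatorname{supp}(z)\setminus U$. Then $(U,\Lambda,j,z)$ is a configuration with
$$g\le a+6\xi,\qquad d\le b+3\xi. \tag{4.2}$$

Conversely, take a configuration with $\max\{g,d\}\le1$. Apply Lemma 2.3, and then apply Proposition 2.1(i) to the resulting vector $z'$, with any $l\in U'$. We have $z'_i\in A_i$ for all $i$ as soon as $a\ge g'+4\xi$ and $b\ge d'+2\xi$. So some accepted pair satisfies
$$a\le\max\{g,0\}+8\xi,\qquad b\le d+3\xi. \tag{4.3}$$

By Lemma 2.2 and the example after (2.3), both infima in (2.3) may be restricted to $\max\{g,d\}\le1$, and the first also to $d=0$. Hence (4.2) and (4.3) show that the minima of $a+2b$ and of $\max\{a/2,b\}$ over the accepted pairs are within $14\xi$ of $\gamma$ and $\omega$, respectively. $\square$

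*Proof of Theorem 4.2.* In (a) and (b) it suffices to reach an absolute multiple of $\xi$ as the error. Whenever $s>k$, we use Remark 3.1, at a cost of $n^{O(s)}$.

*Part (a).* Take $B=4$ and suppose $s\le k$. Then $\mu\le\theta\le1/8$ by (2.6). For $h\in\mathcal H$ and an index $j$, put $A_j=\{0\}$ and
$$A_i=\{0\}\cup\{x:\ |x|\le4,\ |x+h_i|\le1+2\xi\}\qquad(i\ne j).$$
Let $\hat M$ be the largest $|h_j|$ for which $\mathrm{LP}(h,A)$ is feasible.

Write $\bar M=\min\{M_k,1\}>0$, and let $l\geq1$ be minimal with $M_l\ge\bar M$. There are a set $S$ with $|S|\le l$, an index $j\notin S$ and a vector $z$ supported in $S$ such that $\|(Gz)_S\|_\infty=1$ and $|(Gz)_j|\ge\bar M$. Since $M_{l-1}<1$, Lemma 2.1(ii) gives $\|z\|_\infty\le4$. Proposition 2.1(i) now yields $\hat M\ge\bar M-2\xi$.

On the other hand, Proposition 2.1(ii) provides a $k$-sparse $z$ and an index $j\notin\operatorname{supp}(z)$ such that $|(Gz)_j|\ge\hat M-3\xi$, while $|(Gz)_i|\le1+5\xi$ on $\operatorname{supp}(z)$. Hence $\hat M-3\xi\le(1+5\xi)M_k$. Altogether, $|\min\{\hat M,1\}-\bar M|\le8\xi$.

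*Part (b).* Let $B$ satisfy (2.5). If $\theta>\xi^2$, then $k<t^2\xi^{-4}$ and we use Remark 3.1. Otherwise Lemma 4.1 and Theorem 4.1 determine $R_k$ to within $19\xi$. In all cases the time is
$$n^{O(\tau B^2\xi^{-2}\log n+\tau\xi^{-4})}. \tag{4.4}$$
The choice $B=\xi^{-1}3^{\lceil t^2/\xi^2\rceil}$ proves (b).

*Part (c).* If $\theta>1/2$, then $k<4t^2$ and Remark 3.1 applies. Otherwise run (a) with accuracies $\kappa=\frac12,\frac14,\dots$ until the output is at most $1-2\kappa$. This happens at the latest when $\kappa\le(1-M_k)/3$. So the final value satisfies
$$(1-M_k)/6\le\kappa\le1-M_k .$$
Thus $B=4/\kappa$ satisfies (2.5). By (2.4) and (4.1), $R_k\ge(1-M_k)(1-\mu)/4\ge\kappa/8$. Compute $R_k$ to within $\xi\kappa/16$ as in Part (b), using this $B$, and subtract $\xi\kappa/16$. The result is the required $\hat R$, and (4.4) gives the running time. $\square$

By Lemma 3.1, condition (1.3) with this $\hat R$ guarantees exact support recovery. If $\Delta>0$, then $\tau<2$ and $1-M_k\ge\Delta$, which gives the running time stated in Section 1. In the noiseless case, part (a) with accuracy $\xi/3$ gives the following test.

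**Corollary 4.2.** *There is a test running in time $n^{O(\tau\xi^{-2}\log n)}$ that accepts only matrices for which OMP recovers all noiseless $k$-sparse signals within $k$ iterations. It accepts every matrix with $M_k\le1-\xi$, and hence every matrix with $\delta_k+\sqrt k\,\theta_{1,k}\le1-\xi$.*

Neither the margin $\xi$ nor the dependence on the ROC can be dropped. We recall that, under the exponential time hypothesis (ETH), satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ [8].

**Theorem 4.3.** *(i) It is NP-hard to distinguish matrices with $M_k\ge1$ from matrices with $\delta_k+\sqrt k\,\theta_{1,k}<1$, even if $t\le1$.*

*(ii) If $t$ is unrestricted, it is NP-hard to approximate $\min\{M_k,1\}$ or $R_k$ to within some absolute constant.*

*(iii) Under ETH, for no $\alpha>0$ can the task in Theorem 4.2(a) be performed in time $\exp\big((\tau\xi^{-2})^{1-\alpha}(\log n)^{O(1)}\big)$. This remains true if $t\le1$ is required, or if $\xi$ is a sufficiently small constant.*

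*Proof.* We use Dinur's PCP theorem [7], combined with the bounded-degree reductions of [17], in the following form. There are constants $c_0\in(0,1)$ and $D\in\mathbb N$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to graphs of maximum degree at most $D$ on $3k$ vertices, where $k\le N(\log N)^{O(1)}$. The independence number is $k$ if the formula is satisfiable, and at most $(1-c_0)k$ otherwise. Taking disjoint copies, we may assume that $k$ exceeds any fixed constant, and in particular that $k\ge100$.

As in [10], we encode the graph in a Gram matrix. Let $W$ be its adjacency matrix and $J$ the all-ones matrix. Add an index $0$ and put
$$G=\begin{pmatrix}1&b\mathbf 1^T\\ b\mathbf 1&I-\lambda(J-I)+aW\end{pmatrix},\qquad b=\frac{1-(k-1)\lambda}{k},$$
where $0\le\lambda\le1/(10k)$ and $0<a\le1/(10D)$. Since $\|G-I\|_2\le0.3+0.1+\sqrt{3/k}<1$, this is the Gram matrix of $n=3k+1$ unit vectors.

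If the formula is satisfiable, let $S$ be an independent set of size $k$. Then $G\mathbf 1_S$ equals $kb$ on $S\cup\{0\}$, so $M_k\ge1$ and $R_k=0$. If it is unsatisfiable, every vertex set $S$ spans at least $|S|-(1-c_0)k$ edges.

*Part (i).* Take $\lambda=1/(10k)$ and $a=1/(10D\lceil\sqrt k\rceil)$. In a vertex row of $E$, any $k$ squared entries sum to at most $b^2+k\lambda^2+Da^2<kb^2$. Hence $t=kb=\frac9{10}+\lambda\le1$.

Suppose that the formula is unsatisfiable. Any $k\times k$ principal submatrix of $E$ has the form $-\frac1{10}uu^T+Q$, where $u=\mathbf 1/\sqrt k$, the matrix $Q$ has nonnegative entries, and
$$\|Q\|_2\le\lambda+aD+(b+\lambda)\sqrt k=O(k^{-1/2}).$$
Counting edges gives $u^TQu\ge2a(c_0-1/k)$.

For a unit vector $x$, put $\sigma=\sqrt{1-(u^Tx)^2}$. The matrix $xx^T-uu^T$ has nuclear norm $2\sigma$, so
$$x^T\big(-\tfrac1{10}uu^T+Q\big)x\ \ge\ -\tfrac1{10}+\tfrac{\sigma^2}{10}+u^TQu-2\sigma\|Q\|_2\ \ge\ -\tfrac1{10}+u^TQu-10\|Q\|_2^2 .$$
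The same quadratic form is at most $\|Q\|_2$. For large $k$ we conclude that $\delta_k\le\frac1{10}-2c_0a+O(1/k)$, and therefore $\Delta\ge c_0a>0$.

*Part (ii).* Take $\lambda=0$ and $a=1/(10D)$, and suppose that the formula is unsatisfiable. Let $z$ be supported in $S$, where $|S|\le k$, and let $c=Gz$ satisfy $\|c_S\|_\infty\le1$.

Put $\zeta=\max_{i\ne0}|z_i|$. Then $|z_0|\le1+\zeta$ and $\zeta\le1+\zeta/10+(1+\zeta)/100$, so $\zeta\le2$. Hence $|c_j|\le\zeta/10+|z_0|/100<1/2$ for every vertex $j\notin S$.

If $0\notin S$, then $c_0=x^Tc_S/k$, where $x=(I+aW_S)^{-1}\mathbf 1$ and $W_S$ is the principal submatrix on $S$. From $x=\mathbf 1-aW_Sx$ we obtain $\|x\|_\infty\le10/9$, and then $x_i\ge8/9$ for all $i$. Summing the same identity gives
$$\|x\|_1\le|S|-a\big(|S|-(1-c_0)k\big)\le(1-c_0a)k .$$
Thus $M_k\le1-c_0a$, and $R_k\ge c_0a/8$ by (2.4) and (4.1).

*Part (iii).* In both constructions an unsatisfiable formula gives $M_k\le1-c_0a$. So the accuracy $\xi=c_0a/3$ decides satisfiability, and in both cases $\tau\xi^{-2}=O(k)$. The stated running time would then be $2^{o(N)}$. $\square$

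**Remark 4.2.** Theorem 4.2 is an asymptotic result with large constants, and it improves on exhaustive search only when $k$ is much larger than $\log n$. Theorem 4.3 does not exclude polynomial time when $t$ and $\xi$ are both fixed, and we leave that question open. We do not claim that the exponents in (b) and (c) are optimal.

### 4.2. $\ell_\infty$ Bounded noise

Noise of this type can affect all correlations at once, and $\omega$ takes the place of $\gamma$.

**Theorem 4.4.** *For every $\Phi$ with normalized columns,*
$$\omega\le R_k^\infty\qquad\text{and}\qquad(1-\mu)R_k^\infty\le(1+3\mu)\,\omega .$$
*Parts (b) and (c) of Theorem 4.2 hold with $R_k^\infty$ in place of $R_k$.*

*Proof.* If $M_k\ge1$, then $\omega=R_k^\infty=0$. Let $M_k<1$. A bad state with $\|\Phi^T\epsilon\|_\infty\le\eta$ has $d\le\eta$ and $g\le2\eta$. So $\omega\le R_k^\infty$ by (3.2).

Conversely, take a configuration with $c_j\ge0$, which is no restriction, and put $\eta=\max\{g/2,d\}$. By Lemma 2.1(ii), $\Phi_S$ has full column rank. Hence its span contains a vector $\epsilon_0$ with
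$$\phi_i^T\epsilon_0=-\operatorname{sgn}(c_i)\min\{|c_i|,\eta\}\qquad(i\in S).$$
Lemma 2.1(i) gives $\|\Phi^T\epsilon_0\|_\infty\le\eta$. It also shows that $\psi=(I-P_S)\phi_j$ satisfies $\phi_j^T\psi\ge1-\mu$ and $|\phi_l^T\psi|\le2\mu$ for $l\ne j$.

Choose $\lambda\in[0,2\eta/(1-\mu)]$ so that $\epsilon=\epsilon_0+\lambda\psi$ has $\phi_j^T\epsilon=\eta$. Then $\Phi_\Lambda^Tr=0$, and for $i\in U$
$$|\phi_i^Tr|=\max\{|c_i|-\eta,0\}\le c_j+\eta=\phi_j^Tr .$$
So the state is bad. Since $\|\Phi^T\epsilon\|_\infty\le\eta+4\mu\eta/(1-\mu)$, the upper bound follows.

If $\mu\le1/2$, these bounds give $0\le R_k^\infty-\omega\le4\mu$, and (2.4) gives $R_k^\infty\ge(1-M_k)/8$. Lemma 4.1 approximates $\omega$, so the proofs of Theorem 4.2(b) and (c) apply. $\square$

We finish with an explicit condition. Thresholds without a factor $\sqrt k$ are known under coherence assumptions [4, 15]. The next theorem needs only the matrix condition in (1.2).

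**Theorem 4.5.** *Consider (1.1) with a $k$-sparse $\beta$ and $\|\Phi^T\epsilon\|_\infty\le\eta$. If $\delta_k+\sqrt k\,\theta_{1,k}<1$ and*
$$\beta_{\min}>\frac{2\eta}{1-\delta_k-\sqrt k\,\theta_{1,k}},$$
*then OMP with the stopping rule $\|\Phi^Tr\|_\infty\le\big(1+\frac{t}{1-\delta_k}\big)\eta$ returns exactly $\operatorname{supp}(\beta)$. The constant $2$ cannot be lowered for any $k$.*

*Proof.* Write $\delta=\delta_k$, $S=\operatorname{supp}(\beta)$ and $T=2\eta/\Delta$, so that $T=2\eta+(\delta+t)T$. Suppose that $\Lambda\subseteq S$ has been selected, and put
$$U=S\setminus\Lambda,\quad z=\beta-\hat\beta,\quad c=Gz,\quad C=\|c_U\|_\infty,$$
$$w=\sqrt{\frac{|U|}k},\qquad Z=\max\Big\{\frac{\|z\|_2}{\sqrt k},\ \frac{\eta}{1-\delta}\Big\}.$$
Since $\Phi_\Lambda^Tr=0$, we have $\|c_\Lambda\|_\infty\le\eta$. Together with (2.1), this gives
$$(1-\delta)Z\le\sqrt{(1-w^2)\eta^2+w^2\max\{C,\eta\}^2},\qquad |\phi_j^Tr|\le\eta+tZ\quad(j\notin S). \tag{4.5}$$
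If $U=\emptyset$, then $Z=\eta/(1-\delta)$ and the algorithm stops.

Let $U\ne\emptyset$. It suffices to prove $C>2\eta+tZ$. Indeed, this implies $\|\Phi_U^Tr\|_\infty>\eta+tZ$, so the algorithm continues and selects an index in $U$.

Assume instead that $C\le2\eta+tZ$. By (4.5),
$$\max\{C,\eta\}\le2\eta+\frac t{1-\delta}\max\{C,\eta\},$$
whence $\max\{C,\eta\}\le(1-\delta)T$. Also $\eta\le(1-\delta)T/2$. Substituting both bounds into (4.5) yields
$$Z\le\frac{\sqrt{1+3w^2}}2\,T\le\frac{1+w}2\,T .$$

We have $\|Ez\|_\infty\le tZ$ and $\|(Ez)_U\|_2\le\delta\sqrt k\,Z$. So some $i\in U$ satisfies $|(Ez)_i|\le uZ$, where $u=\min\{t,\delta/w\}$. For this $i$,
$$|\beta_i|=|z_i|\le C+uZ\le2\eta+\frac{(t+u)(1+w)}2\,T .$$
Since
$$\frac{(t+u)(1+w)}2=t+wu-\frac{(t-u)(1-w)}2\le t+\delta,$$
we obtain $|\beta_i|\le T$, a contradiction.

For sharpness, let $n=k+1$ and let all off-diagonal entries of $G$ equal $-\mu$, where $0<\mu<1/(2k-1)$. Then $G$ is positive definite, $\delta_k=(k-1)\mu$ and $t=k\mu$. Take $\beta=(1,\dots,1,0)^T$ and $\Phi^T\epsilon=-\eta\mathbf 1$ with $\eta=\Delta/2$. Then $\beta_{\min}=2\eta/\Delta$, and all $k+1$ entries of $\Phi^Ty$ have the same modulus. So the first selection can be wrong. $\square$

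**Remark 4.3.** Gershgorin's theorem gives $\delta_k\le\sqrt{k-1}\,\theta_{1,k-1}$. Hence Theorem 4.5 has a weaker matrix hypothesis than [12, Theorem 4.4], and its threshold is smaller by a factor of at least $\sqrt k$. It also returns the support itself, whereas that theorem guarantees only a superset.
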